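# Ideal efficiency for extended space particle Gibbs samplers with a fixed number of particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended space particle Gibbs sampler of Carter, Mendes and Kohn adds Markov chain Monte Carlo (MCMC) moves at each time point to conditional sequential Monte Carlo with backward simulation. We determine when it is as efficient as the ideal sampler that draws the states exactly. For a general state space model, we bound its excess asymptotic variance in terms of the backward weights truncated at the number of particles. The weights need no bound and no moments. When the posterior states are weakly dependent the result is uniform in the length of the series. Together with a converse, it shows that ideal efficiency holds exactly when the number of particles dominates the weights at most time points. In the stochastic volatility model, one random walk step per time point and a fixed number of particles bring the inefficiency factors arbitrarily close to their ideal values, for all series with a bounded logarithmic moment. Without the moves, and with Student $t$ returns, no polynomial number of particles keeps the same factors bounded.

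## 1 Introduction

This article asks how many particles a particle Gibbs sampler needs to be as efficient as the Gibbs sampler it imitates. We answer the question for the extended space sampler of Carter et al. (2014), and show that its MCMC moves change the answer.

Particle Gibbs was introduced by Andrieu et al. (2010). Andrieu et al. (2018) show that its efficiency approaches that of the ideal sampler as the number of particles $N$ grows. They require bounded weights, and $N$ proportional to the length $T$ of the series. Lindsten, Douc and Moulines (2015) treat noncompact models with $N$ superlinear in $T$.

Whiteley (2010) and Lindsten and Schön (2012) add backward simulation, which by Chopin and Singh (2015) cannot increase asymptotic variances. Lee et al. (2020) and Karjalainen et al. (2026) prove convergence rates that do not depend on $T$. They assume that the transition and observation densities are bounded above and below, which excludes the stochastic volatility model. Corenflos (2026) lowers the lag-one autocorrelations by Metropolizing the backward pass.

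Building on Bunch and Godsill (2013), Carter et al. (2014) move the selected state by MCMC at each time point. In their binomial regression experiment, the inefficiency factors reach a plateau with far fewer particles than backward simulation needs. Their convergence theorems are for fixed $T$, as is that of Lindsten, Bunch, Singh and Schön (2015) for a related sampler. For a single time point, Samsonov et al. (2022) show that local moves make iterated importance resampling geometrically ergodic when the weights have finite variance.

We show that the extended space sampler is governed by one number $\varepsilon$. It is the time average of $E\min\{1,\widehat R_t/(N-1)\}$, where $\widehat R_t$ is the backward weight of the retained particle, scaled to have mean one under the proposal. Theorem 1 bounds the excess asymptotic variance with no mixing condition on the model and no condition on the weights. Theorems 2 and 3 show that, under weak dependence, $\varepsilon\to0$ is sufficient and necessary for ideal efficiency. Theorem 4 treats parameters. Theorem 5 applies the results to stochastic volatility, where $\varepsilon\to0$ is far from sufficient for backward simulation. All results concern the stationary chain. We do not study burn-in or compare computing times.

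The proof of Theorem 1 charges each local fluctuation to the loss of norm at neighbouring steps, an idea taken from the detectability lemma (Anshu et al., 2016). The new step controls the same fluctuation through both the moves and the particles, and uses whichever control is better for the realised weights. This truncates the weights. Our criterion is a time series analogue of the one given by Chatterjee and Diaconis (2018) for importance sampling.

Section 2 sets out the sampler and defines $\varepsilon$. Section 3 states the general results and Section 4 gives examples. The Appendix contains the proofs.

## 2 Generating the states

### 2.1 State space model

The states $x=x_{1:T}$ take values in a standard Borel space. The transition densities $f_t(x_t|x_{t-1})$, observation densities $g_t(y_t|x_t)$ and importance densities $M_t(x_t|x_{t-1})$ are finite and positive, and $M_t$ may depend on the data. We assume $p(y_{1:t})<\infty$ for all $t$, and write $\pi$ for the posterior of $x$. The symbols $x_0$ and $x_{T+1}$ denote constants, and $f_{T+1}\equiv1$.

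For a stationary chain $x^{(0)},x^{(1)},\ldots$ and $F\in L^2(\pi)$, define the excess variance, asymptotic variance and inefficiency factor by
$$
\mathrm{Ex}(F)=2\sum_{k\ge1}\mathrm{Cov}\{F(x^{(0)}),F(x^{(k)})\},\qquad \sigma^2(F)=\mathrm{Var}F+\mathrm{Ex}(F),\qquad \mathrm{IF}(F)=\frac{\sigma^2(F)}{\mathrm{Var}F}.
$$
Let $E_t$ be conditional expectation under $\pi$ given all states except $x_t$, and let $D_t=I-E_t$. For a sequence $u=(u_t)$ of random variables put $[u]_p=(T^{-1}\sum_tE|u_t|^p)^{1/p}$, with the supremum when $p=\infty$.

### 2.2 Sequential Monte Carlo and MCMC steps

A particle is a pair $z=(a,x)$ of a parent index and a state. The population at time $t$ is $S_t=(Z_t^1,\ldots,Z_t^N)$, with states $X_t^i$. At time $0$ there is one particle, of weight one. Given $S_{1:t-1}$, the proposal and weights are
$$
q_t(a,x)=W_{t-1}^aM_t(x|X_{t-1}^a),\qquad w_t(a,x)=\frac{g_t(y_t|x)f_t(x|X_{t-1}^a)}{M_t(x|X_{t-1}^a)},\qquad W_t^i=\frac{w_t(Z_t^i)}{\sum_jw_t(Z_t^j)}.
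$$
Write $\xi_t=(S_{1:t-1},x_{t+1:T})$ and define
$$
\widehat R_t(z)=w_t(z)f_{t+1}(x_{t+1}|x)/\zeta_t,\qquad \widehat p_t(z)=\widehat R_t(z)q_t(z),
$$
where $\zeta_t=\zeta_t(\xi_t)$ normalizes $\widehat p_t$. The conditional $\widehat p_t(a|x)\propto W_{t-1}^af_t(x|X_{t-1}^a)$ does not involve $x_{t+1}$. The conditional $\widehat p_t(x|a)$ is the posterior density of $x_t$ given $x_{t-1}=X_{t-1}^a$ and $x_{t+1}$.

The marginal $\widehat p_t(x)$ is the target of the MCMC run at time $t$. Let $K_t$ be the kernel of the whole run, of length $C_t$.

**Sampling Scheme 1 (Extended space particle Gibbs).** Given $x_{1:T}$:

**Step 1.** For $t=1,\ldots,T$:

- **1.1** sample $\tilde x\sim K_t(x_t,\cdot)$;
- **1.2** sample $a\sim\widehat p_t(\cdot|\tilde x)$;
- **1.3** insert $(a,\tilde x)$ in $S_t$ at a uniform position $J_t$, and sample the other particles independently from $q_t$.

**Step 2.** For $t=T,\ldots,1$, with $x'_{t+1}$ in place of $x_{t+1}$:

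- **2.1** sample $B_t$ with probabilities $\widetilde W_t^i\propto\widehat R_t(Z_t^i)$;
- **2.2** sample $x_t'\sim K_t(X_t^{B_t},\cdot)$.

This is the particle Gibbs smoother of Carter et al. (2014), with a constant final state appended so that $x_T$ is also moved. Backward simulation is the case $C_t=0$.

**Assumption 1 (MCMC steps).**

**(a)** $K_t$ depends only on $(S_{1:t-1},x_{t+1})$, is reversible for $\widehat p_t(x)$, and is positive semidefinite.

**(b)** There is a function $\alpha_t=\alpha_t(x_{t-1},x_{t+1})\in(0,1]$ such that, for all square integrable $v$,
$$
\langle v,(I-K_t)v\rangle_{\widehat p_t}\ge\sum_a\widehat p_t(a)\,\alpha_t(X_{t-1}^a,x_{t+1})\,\mathrm{Var}_{\widehat p_t(\cdot|a)}(v).
$$

Part (a) is assumed throughout. Part (b) asks for mixing within each component of $\widehat p_t$, but not between components. Section 4.1 verifies both.

### 2.3 Distributions on the extended space

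Let $\Psi$ be the law of the unconditional particle filter, and let $\widehat L_t=\prod_{s\le t}N^{-1}\sum_iw_s(Z_s^i)$. For $0\le t\le T$ define
$$
\Pi_t(dS_{1:t},dx_{t+1:T})=\frac{\Psi(dS_{1:t})\widehat L_t}{p(y_{1:T})}\sum_iW_t^if_{t+1}(x_{t+1}|X_t^i)\prod_{s=t+1}^Tg_s(y_s|x_s)f_{s+1}(x_{s+1}|x_s)\,dx_s .
$$
Note that $\Pi_0=\pi$.

**Lemma 1.**

**(i)** Each $\Pi_t$ is a probability measure, and $\xi_t$ has the same law under $\Pi_{t-1}$ and $\Pi_t$. Under $\Pi_{t-1}$, the density of $x_t$ given $\xi_t$ is $\widehat p_t(x)$.

**(ii)** Steps 1.1–1.3 carry $\Pi_{t-1}$ to $\Pi_t$, and $P(J_t=i|S_t,\xi_t)=\widetilde W_t^i$. This remains true if the move is skipped. Consequently $(J_{t-1},x_t)$ has law $\widehat p_t$ given $\xi_t$.

**(iii)** If $x\sim\pi$, Step 2 is the time reversal of Step 1, with $B_t$ in the role of $J_t$. Hence the transition operator is $P=AA^*$, where $Ah(x)=E\{h(S_{1:T})|x\}$.

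In particular, all autocovariances are nonnegative.

### 2.4 Truncated backward weights

Let $\xi_t$ have its law under $\Pi_t$, and let $Z\sim\widehat p_t$ given $\xi_t$. Define
$$
\varepsilon_t=E\min\Big\{1,\frac{\widehat R_t(Z)}{N-1}\Big\},\qquad \varepsilon=\frac1T\sum_t\varepsilon_t, \tag{2.1}
$$
with $\varepsilon_t=1$ if $N=1$. The next lemma bounds $\varepsilon_t$ by an inverse effective sample size, which can be monitored during a run. It also gives a bound through a ratio that involves no particles:
$$
R_t=\frac{\pi(x_{t-1},x_t|x_{t+1})}{p(x_{t-1}|y_{1:t-1})M_t(x_t|x_{t-1})}=\frac{g_t(y_t|x_t)f_t(x_t|x_{t-1})f_{t+1}(x_{t+1}|x_t)}{M_t(x_t|x_{t-1})\,p(y_t,x_{t+1}|y_{1:t-1})}. \tag{2.2}
$$

**Lemma 2.**

**(i)** $\varepsilon_t\le2E\sum_i(\widetilde W_t^i)^2$.

**(ii)** For $N\ge2$ and $r>0$, $\ \varepsilon_t\le\pi(R_t>r)+r/(N-1)$.

**(iii)** If the average Kullback–Leibler divergence $T^{-1}\sum_tE_\pi\log R_t$ is at most $D$, and $N\ge3$, then $\varepsilon\le2(D+1)/\log(N-1)+(N-1)^{-1/2}$.

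The lemma uses no stability property of the filter.

## 3 Efficiency of estimation for state space models

### 3.1 A bound for general models

**Theorem 1.** Suppose Assumption 1 holds. Let $2\le p\le\infty$, and suppose that
$$
F-\pi(F)=\sum_{t=1}^Tu_t,\qquad E_tu_t=0. \tag{3.1}
$$
Put $n_t=\|u_t/\sqrt{\alpha_t}\|_p$ and $n_{T+1}=0$. Then, for every $N\ge1$,
$$
\mathrm{Ex}(F)\le32\sum_{t=1}^T\varepsilon_t^{\,1-2/p}(n_t+2n_{t+1})^2 .
$$

The numbers $n_t$ measure how hard $F$ is to average out by single-site updates, and $\varepsilon_t$ measures how often the particles fail. For $p=2$ the bound records no gain from the particles. Our results come from $p>2$, where the two effects multiply.

### 3.2 Smoothing

The following assumption supplies the decomposition (3.1). It does not involve the importance densities.

**Assumption 2 (Weak dependence).** For some $\rho\in(0,1)$, one of the following holds.

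**(a)** For each $t$, under $\pi(x_{1:t}|x_{t+1})$, the maximal correlation between the odd-indexed and the even-indexed states is at most $\rho$.

**(b)** For each $t\ge2$ there is a constant $\bar f_t$ with $(1-\rho)\bar f_t\le f_t\le\bar f_t$.

Part (b) contains the models of Karjalainen et al. (2026), and places no bounds on $g_t$. Part (a) covers the noncompact models of Section 4.

**Theorem 2.** Suppose Assumptions 1 and 2 hold. Let $2\le p<\infty$ and $1\le b\le\infty$ satisfy $\gamma:=1-2/p-1/b\ge0$. There is a constant $c(p,\rho)$ such that, for all $T$, $N$ and $F\in L^p(\pi)$,
$$
\frac{\mathrm{Ex}(F)}T\le c(p,\rho)\,[DF]_p^2\,[1/\alpha]_b\;\varepsilon^{\gamma},
$$
where $DF=(D_tF)_t$.

The constant does not depend on the data or on the dimension of the state.

For the converse, the moves must sometimes stay put. Otherwise they could sample independent states exactly without any particles.

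**Theorem 3.** Suppose that the marginals $\pi(dx_t)$ have no atoms, that $K_t(x,\{x\})\ge\eta>0$, and that the posterior mutual information between $x_t$ and $x_{t+1}$ has time average at most $\mathcal I$. Then there is $F=\sum_t\varphi_t(x_t)$ with $|\varphi_t|\le1$ and
$$
\frac{\mathrm{Ex}(F)}T\ge\frac{\eta^2\varepsilon}4\,e^{-2(\mathcal I+1)/\varepsilon}.
$$

Such an $F$ has $|D_tF|\le2$, so the two theorems combine as follows.

**Corollary 1.** Consider any sequence of models, data sets, importance densities and values of $T$ and $N$. Suppose the hypotheses of Theorems 2 and 3 hold with fixed $\rho,\eta,\mathcal I$, and that $[1/\alpha]_b$ is bounded for some $b>1$. Then
$$
\sup_{|\varphi_t|\le1}\frac1T\,\mathrm{Ex}\Big(\sum_t\varphi_t(x_t)\Big)\to0\quad\text{if and only if}\quad\varepsilon\to0 .
$$

**Remark 1.** Backward simulation depends on the untruncated weights. Take independent, atomless states, with $M_t$ free of $x_{t-1}$. By Jensen's inequality, each iteration keeps $x_t$ with probability at least $R_t/(R_t+N-1)$. The random sign argument in the proof of Theorem 3, applied at every lag, shows that the supremum above is at least $2T^{-1}\sum_tE_\pi R_t/(N-1)$.

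Suppose also that $\pi(x_t)$ and $M_t$ are $d$-fold products of two fixed densities. Let $D_1$ and $D_2$ be their Kullback–Leibler and order-two Rényi divergences. Backward simulation needs $N\gg e^{dD_2}$. By the law of large numbers, $N=e^{d(D_1+\delta)}$ already gives $\varepsilon\to0$, for any $\delta>0$.

### 3.3 Inference for parameters

Now let $\pi$ be the joint posterior of $(\theta,x)$.

**Sampling Scheme 2.** Update $x$ by Sampling Scheme 1 given $\theta$. Then sample $\theta\sim\pi(\theta|x)$.

The *ideal* scheme samples $x\sim\pi(x|\theta)$ instead. Subscripts $N$ and $\infty$ refer to the two schemes.

Let $(\theta,x)\sim\pi$, and obtain $x^*$ by redrawing $x_t$ given $\theta$ and the other states. Let $H_t$ be the $L^2$ distance between the square roots of the densities of $\theta$ given $x$ and given $x^*$. It is of order $T^{-1/2}$ when each state carries a share $1/T$ of the information about $\theta$. In this subsection, $\varepsilon$ and the norms $[\,\cdot\,]$ also average over $\theta$.

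**Theorem 4.** Suppose Assumptions 1 and 2 hold for every $\theta$, with a common $\rho$, and that the ideal $\theta$-chain has spectral gap $\beta>0$. With $p,b,\gamma$ as in Theorem 2, every centred $\varphi(\theta)\in L^{2p}$ satisfies
$$
0\le\sigma_N^2(\varphi)-\sigma_\infty^2(\varphi)\le\frac{c'(p,\rho)}{\beta^2}\;T[H]_{2p}^2\,[1/\alpha]_b\,\|\varphi\|_{2p}^2\;\varepsilon^\gamma .
$$

## 4 Examples

### 4.1 Kernels for the MCMC steps

**Lemma 3.** Assumption 1 holds for any $C_t\ge1$ iterations of either of the following steps.

**(i)** Sample $a\sim\widehat p_t(\cdot|x)$ and then $x\sim\widehat p_t(\cdot|a)$. Here $\alpha_t=1$.

**(ii)** Make a Gaussian random walk Metropolis step for $\widehat p_t(x)$, with fixed covariance. Here $\alpha_t$ is the spectral gap, assumed positive, of the same step for the target $\pi(x_t|x_{t-1},x_{t+1})$.

**Remark 2.** Carter et al. (2014) also let $K_t$ depend on the other particles at time $t$. This preserves invariance, but our bounds can then fail. Take $T=1$ and $C_1=1$, with uniform target and proposal on $\mathbb R/\mathbb Z$. The reversible move $x\mapsto-x-\sum_{\text{others}}X^i$, used in both passes, returns the initial state. An equal mixture of this move, the identity and a uniform draw is positive semidefinite and has $\alpha_1=1/3$. Yet $P(x'=x)\ge1/9$ for every $N$. Tuning $K_t$ on a separate pilot sample from $q_t$ avoids this dependence.

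### 4.2 Log-concave observation densities

**Lemma 4.** Suppose the prior of $x$ is Gaussian, with block tridiagonal precision $Q$ and block diagonal part $Q_d$. If $Q\succeq(1-\rho)Q_d$ and each $g_t$ is log-concave in $x_t$, then Assumption 2(a) holds.

Related entropy bounds for Gibbs samplers are given by Ascolani et al. (2024).

For independent stationary autoregressions with coefficients at most $\phi<1$ in modulus, diagonal dominance gives $\rho=2\phi/(1+\phi^2)$ in every dimension. This covers binomial regression with stationary time-varying coefficients. It does not cover the random walk prior or the nonlinear example in Carter et al. (2014).

### 4.3 Stochastic volatility model

Let
$$
y_t=e^{x_t/2}e_t,\qquad x_{t+1}-\mu=\phi(x_t-\mu)+\tau e'_{t+1},
$$
with independent standard Gaussian errors and stationary $x_1$. Fix $\phi\in(0,1)$ and $\tau>0$, and give $\mu$ a uniform prior on a bounded interval. Let $M_1$, and a common $M_t$ for $t\ge2$, be positive and continuous in $(x_t,x_{t-1},y_t,\mu)$.

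We consider the average log-volatility $\bar x=T^{-1}\sum_tx_t$ under Sampling Scheme 1, for any $\mu$ in the interval, and the parameter $\mu$ under Sampling Scheme 2.

**Theorem 5.**

**(i)** Use $C_t\ge1$ Gaussian random walk steps of any fixed scale. For each $B<\infty$ there is a sequence $\delta_N\to0$ such that, for all $T$ and all data with $T^{-1}\sum_t|\log y_t^2|\le B$,
$$
\mathrm{IF}(\bar x)\le1+\delta_N,\qquad \mathrm{IF}_N(\mu)\le\mathrm{IF}_\infty(\mu)+\delta_N .
$$
Moreover $\mathrm{IF}_\infty(\mu)$ is bounded over these data sets.

**(ii)** Use $C_t=0$, with bootstrap ($M_t=f_t$) or optimal ($M_t\propto f_tg_t$) importance densities. Suppose the data are independent Student $t$ variables with $\nu<\infty$ degrees of freedom. There is $c>0$ such that, with probability tending to one as $T\to\infty$, for all $N$,
$$
\min\{\mathrm{IF}(\bar x),\mathrm{IF}_N(\mu)\}\ge N^{-1/2}e^{c(\log T)^2}.
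$$

By the law of large numbers, the data in (ii) satisfy the condition in (i) for a suitable $B$, with probability tending to one. For such data, one Metropolis step per time point reduces the required number of particles from superpolynomial in $T$ to a constant.

## A Proofs

We use two standard results. If $P$ is a positive semidefinite Markov operator with Dirichlet form $\mathcal E(v)=\langle v,(I-P)v\rangle$, the spectral theorem gives
$$
\sum_{k\ge0}\langle\psi,P^k\psi\rangle=\sup_v\{2\langle\psi,v\rangle-\mathcal E(v)\}. \tag{A.1}
$$
The inequality of Brascamp and Lieb (1976) states that $\mathrm{Var}F\le E\{\nabla F^\top(\nabla^2U)^{-1}\nabla F\}$ under a density proportional to $e^{-U}$ with $\nabla^2U\succ0$. If $U-x^\top Qx/2$ is convex and $Q\succ0$, it holds with $Q$ in place of $\nabla^2U$.

### Proof of Lemma 1

The factors of $\Pi_{t-1}$ involving $x_t$ multiply to $\zeta_t\widehat p_t(x_t)$. The factors of $\Pi_t$ involving $S_t$ multiply to $\zeta_t\,q_t^{\otimes N}(dS_t)N^{-1}\sum_i\widehat R_t(Z_t^i)$. Both integrate to $\zeta_t$, and the remaining factors agree. Induction from $\Pi_0=\pi$ gives (i).

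Given $\xi_t$, reversibility shows that the law of $(x_t,J_t,S_t)$ in Step 1 is
$$
\Big\{q_t^{\otimes N}(dS_t)\frac1N\sum_i\widehat R_t(Z_t^i)\Big\}\,\widetilde W_t^{J_t}\,K_t(X_t^{J_t},dx_t).
$$
This includes the case $K_t=I$, and proves the first claims of (ii). The last claim follows because $\widetilde W_{t-1}^a=\widehat p_t(a|x_t)$.

The display also identifies Steps 2.1–2.2 as the reversal of Steps 1.1–1.3. Since $(S_{1:t},x_{t+1:T})$ is a Markov chain in $t$, (iii) follows. ∎

### Proof of Lemma 2

We have $E\sum_i(\widetilde W_t^i)^2=E\widetilde W_t^{J_t}$. Since $\widehat R_t$ has mean one under $q_t$, Jensen's inequality gives
$$
E\widetilde W_t^{J_t}\ge E\frac{\widehat R_t(Z)}{\widehat R_t(Z)+N-1}\ge\frac{\varepsilon_t}2 .
$$

For (ii), run Step 1 from $x\sim\pi$ without moves. By Lemma 1(ii) we may take $Z=(J_{t-1},x_t)$ in (2.1), and the parent of this particle has state $x_{t-1}$. Thus
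$$
\widehat R_t(Z)=R_t\,p(y_t,x_{t+1}|y_{1:t-1})/\zeta_t .
$$
The law of $\xi_t$ contains $\zeta_t$ as a factor. Also $E_\Psi\widehat L_{t-1}=p(y_{1:t-1})$, by Lemma 1(i) for the shortened series. Hence
$$
E\frac{p(y_t,x_{t+1}|y_{1:t-1})}{\zeta_t}=\frac{p(y_{1:t-1})}{p(y_{1:T})}\int p(y_t,x_{t+1}|y_{1:t-1})\,p(y_{t+1:T}|x_{t+1})\,dx_{t+1}=1 .
$$
Splitting (2.1) according to whether $R_t>r$ proves (ii).

Finally, $E(1/R_t)=1$ implies $E\log^+R_t\le E\log R_t+1$. Part (iii) follows from Markov's inequality with $r=\sqrt{N-1}$. ∎

### Proof of Theorem 1

Assume $\pi(F)=0$, and fix $h\in L^2(\Pi_T)$. Put $h_T=h$, and let $h_{t-1}\in L^2(\Pi_{t-1})$ be the expectation of $h_t$ over Steps 1.1–1.3. Then $h_0=Ah$.

Let $v_t(\xi_t,z)$ be the expectation of $h_t$ over Step 1.3 when the inserted particle is $z$. Let $\bar v_t(\xi_t,x)$ be its average over $a\sim\widehat p_t(\cdot|x)$, so that $h_{t-1}=K_t\bar v_t$. Define the losses
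$$
\ell_t'=\|h_t\|^2-\|v_t\|^2,\qquad \ell_t''=\|v_t\|^2-\|h_{t-1}\|^2,\qquad \ell_t=\ell_t'+\ell_t''.
$$
These are expected conditional variances, and $\sum_t\ell_t=\|h\|^2-\|Ah\|^2$.

*Part 1: control by the particles.* In Parts 1 and 2 we drop the index $t$ and the argument $\xi$. Let $N\ge2$, and let $Z,Z'$ be independent with law $\widehat p$ given $\xi$. We claim that
$$
E\frac{\{v(Z)-v(Z')\}^2}{\widehat R(Z)+\widehat R(Z')}\le\frac{2\ell'}{N-1}. \tag{A.2}
$$
Averaging $h_t$ over permutations of $S_t$ leaves $v$ unchanged and cannot increase $\ell'$. So we may assume that $h_t$ is symmetric. Let $k(z,z')$ be its expectation when two particles equal $z,z'$ and the rest are drawn from $q$. Then $k$ is symmetric.

The variance of a function of independent variables is at least the sum of the variances of its conditional expectations given each variable. Apply this to the $N-1$ free particles, and use $q=\widehat p/\widehat R$:
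$$
\frac{\ell'}{N-1}\ge E\frac{\{k(Z,Z')-v(Z)\}^2}{\widehat R(Z')}=\frac12E\Big[\frac{\{k-v(Z)\}^2}{\widehat R(Z')}+\frac{\{k-v(Z')\}^2}{\widehat R(Z)}\Big].
$$
Now (A.2) follows from
$$
\frac{(a_1+a_2)^2}{r_1+r_2}\le\frac{a_1^2}{r_1}+\frac{a_2^2}{r_2}. \tag{A.3}
$$

*Part 2: truncation.* Suppose $Z_1$ and $Z_2$ each have law $\widehat p$ given $\xi$, with arbitrary dependence. Put $\delta=v(Z_1)-v(Z_2)$. Suppose a random variable $\alpha\in(0,1]$ satisfies $E(\alpha\delta^2)\le3\ell''$. We claim that, for every random variable $u$,
$$
|E(u\delta)|\le4\,\|u/\sqrt\alpha\|_p\;\varepsilon_t^{1/2-1/p}\sqrt{\ell_t}. \tag{A.4}
$$
Draw $Z'\sim\widehat p$ independently of everything else given $\xi$, and put
$$
r=\frac{\widehat R(Z_1)+\widehat R(Z_2)+2\widehat R(Z')}{N-1},\qquad m=\min(1,r),
$$
with $r=\infty$ if $N=1$. By (A.3) and (A.2), $E(\delta^2/r)\le4\ell'$. Since $\alpha/m\le\alpha+1/r$, we obtain $E(\alpha\delta^2/m)\le4\ell_t$.

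Also $m\le1$ and $Em\le4\varepsilon_t$. Hölder's inequality therefore gives
$$
E(u^2m/\alpha)\le4\|u/\sqrt\alpha\|_p^2\,\varepsilon_t^{1-2/p}.
$$
The Cauchy–Schwarz inequality gives (A.4).

*Part 3: changing one state.* Let $x\sim\pi$, and obtain $x^*$ by redrawing $x_t$ from its full conditional. Since $E_tu_t=0$,
$$
\langle u_t,h_0\rangle=E\big[u_t(x)\{h_0(x)-h_0(x^*)\}\big].
$$
Suppose $t\ge2$. Generate $S_{1:t-2}$ by Step 1, which up to that time reads only $x_{1:t-1}$. Then generate $S_{t-1}$ from $x_{t-1}$ *with the move skipped*, and call the inserted particle $Z$. None of this uses $x_t$ or $x_t^*$. The two paths therefore share $\xi_t$, although they have different values $\xi_{t-1}$ and $\xi_{t-1}^*$.

Next apply Steps 1.1–1.2 four times, independently:

- to $x_{t-1}$ under $\xi_{t-1}$ and under $\xi_{t-1}^*$, giving $\widetilde Z$ and $\widetilde Z^*$;
- to $x_t$ and to $x_t^*$ under $\xi_t$, giving $Y$ and $Y^*$.

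Define
$$
\begin{aligned}
\delta_1&=v_{t-1}(\xi_{t-1},\widetilde Z)-v_{t-1}(\xi_{t-1},Z),\\
\delta_2&=v_{t-1}(\xi^*_{t-1},\widetilde Z^*)-v_{t-1}(\xi^*_{t-1},Z),\\
\delta_3&=v_t(\xi_t,Y)-v_t(\xi_t,Y^*).
\end{aligned}
$$
Given $(x,x^*)$, the mean of $v_{t-1}(\xi_{t-1},\widetilde Z)$ is $h_0(x)$. Both $v_{t-1}(\xi_{t-1},Z)$ and $v_t(\xi_t,Y)$ have the same mean as $h_{t-1}(S_{1:t-1},x_{t:T})$. The corresponding identities hold for $x^*$. Hence
$$
h_0(x)-h_0(x^*)=E(\delta_1-\delta_2+\delta_3\,|\,x,x^*).
$$
For $t=1$ the same holds with $\delta_1=\delta_2=0$.

By Lemma 1, each $\delta_j$ is a difference of the kind considered in Part 2. We check the remaining hypothesis with $\alpha=\alpha_t\le1$. Since $K_{t-1}\succeq K_{t-1}^2$,
$$
E\delta_1^2=E\delta_2^2=2\|v_{t-1}\|^2-2\langle\bar v_{t-1},K_{t-1}\bar v_{t-1}\rangle\le2\ell_{t-1}''.
$$
By Lemma 1(ii), $x_t$ and $x_t^*$ are independent with law $\widehat p_t(\cdot|J_{t-1})$ given $(\xi_t,J_{t-1})$. Split $E(\alpha_t\delta_3^2)$ into the conditional variances due to $Y,Y^*$ and the squared conditional mean. Assumption 1(b) gives
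$$
\begin{aligned}
E(\alpha_t\delta_3^2)&\le2\ell_t''+2E\{\alpha_t\mathrm{Var}(h_{t-1}|\xi_t,J_{t-1})\}\\
&\le2\ell_t''+2\langle\bar v_t,K_t^2(I-K_t)\bar v_t\rangle\le3\ell_t''.
\end{aligned}
$$
The last step uses $2\lambda^2(1-\lambda)\le1-\lambda^2$ on $[0,1]$, and $\|\bar v_t\|\le\|v_t\|$.

Applying (A.4) three times gives
$$
|\langle u_t,h_0\rangle|\le4n_t\big(\varepsilon_t^{1/2-1/p}\sqrt{\ell_t}+2\varepsilon_{t-1}^{1/2-1/p}\sqrt{\ell_{t-1}}\big),
$$
where the second term is absent for $t=1$.

*Part 4: summation.* Sum over $t$ and use the Cauchy–Schwarz inequality. For all $h$,
$$
\langle F,Ah\rangle^2\le\Gamma\,(\|h\|^2-\|Ah\|^2),\qquad \Gamma=16\sum_t\varepsilon_t^{1-2/p}(n_t+2n_{t+1})^2 .
$$
Take $h=(I-sA^*A)^{-1}A^*F$ with $0<s<1$. Then
$$
\|h\|^2-\|Ah\|^2\le\langle h,(I-sA^*A)h\rangle=\langle F,Ah\rangle=\sum_{k\ge1}s^{k-1}\langle F,P^kF\rangle .
$$
The last sum is therefore at most $\Gamma$. Letting $s\uparrow1$ gives $\mathrm{Ex}(F)\le2\Gamma$. ∎

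### Proof of Theorem 2

We first prove a local decomposition. For $1<p<\infty$ there are $C$ and $\kappa<1$, depending only on $p$ and $\rho$, with the following property. If $v\in L^p$ is a function of $x_{t:T}$ with $E(v|x_{t+1:T})=0$, then
$$
v=\sum_{s\le t}v_s,\qquad E_sv_s=0,\qquad \|v_s\|_p\le C\kappa^{t-s}\|v\|_p. \tag{A.5}
$$

*Under Assumption 2(a).* Let $G_k$ be the product of the commuting operators $E_s$ with $s\le t$ and $s\equiv t-k$ modulo 2. Put $v^{(0)}=v$ and $v^{(k+1)}=G_kv^{(k)}$. By induction, $v^{(k)}$ does not depend on $x_s$ for $s<t-k$.

The operator $G_{k-1}\cdots G_0-E(\cdot|x_{t+1:T})$ has norm at most $\rho^{k-1}$ on $L^2$, and at most $2$ on $L^1$ and $L^\infty$. Riesz–Thorin interpolation gives $\|v^{(k)}\|_p\le C\kappa^k\|v\|_p$. Hence $v=\sum_k(I-G_k)v^{(k)}$.

Expand $I-G_k=\sum_sD_s\prod_{j<s}E_j$, with $s$ and $j$ running over the indices in $G_k$. Terms with $s<t-k$ annihilate $v^{(k)}$. Collecting the terms for each $s$ proves (A.5).

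*Under Assumption 2(b).* Put $r_k=E(v|x_{1:t-k},x_{t+1:T})$ for $0\le k\le t$. Given $x_{t+1:T}$, each forward transition of the posterior chain dominates $1-\rho$ times a probability measure free of the starting point. Interpolating the resulting $L^\infty$ bound with the trivial $L^1$ bound gives $\|r_k\|_p\le2\kappa^k\|v\|_p$.

The difference $d=r_k-r_{k+1}$ has mean zero given the states outside $\{t-k,\ldots,t\}$. Obtain $x'$ by redrawing that block from its conditional law, and put $z^s=(x'_{1:s},x_{s+1:T})$. For bounded $\psi$,
$$
\langle d,\psi\rangle=\sum_{s=t-k}^tE\big[d(x)\{\psi(z^{s-1})-\psi(z^s)\}\big].
$$
The two parts of the block interact only through $f_{s+1}$, so the law of $z^s$ is at most $(1-\rho)^{-2}\pi$. The $s$th term is thus a linear functional of norm at most $C\|d\|_p$ on the space conjugate to $L^p$. It vanishes when $\psi$ is free of $x_s$. It is therefore represented by a function $d_s$ with $E_sd_s=0$ and $\|d_s\|_p\le C\|d\|_p$. Summing over $k$ proves (A.5).

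*Conclusion.* Let $\Delta_t=E(\cdot|x_{t:T})-E(\cdot|x_{t+1:T})$. Apply (A.5), with the conjugate exponent, to $v=\Delta_t\psi$. Then $\langle\Delta_tF,\psi\rangle=\sum_s\langle D_sF,v_s\rangle$, and duality gives
$$
\|\Delta_tF\|_p\le C\sum_{s\le t}\kappa^{t-s}\|D_sF\|_p .
$$
Now apply (A.5) to each term of $F-\pi(F)=\sum_t\Delta_tF$, and collect the pieces by site. Two applications of Young's convolution inequality give (3.1) with $[u]_p\le C[DF]_p$.

Use Theorem 1 with the exponent $p_1$ defined by $1-2/p_1=\gamma$. By Hölder's inequality,
$$
\mathrm{Ex}(F)\le288\,T\varepsilon^\gamma[u/\sqrt\alpha]_{p_1}^2\le288\,T\varepsilon^\gamma[u]_p^2[1/\alpha]_b .\qquad∎
$$

### Proof of Theorem 3

Let $Z$ be the particle inserted at time $t$. Let $R^\circ$ be its density relative to $q_t$, given $S_{1:t-1}$ alone. By Lemma 1(iii), $J_t$ and $B_t$ are independent and identically distributed given $S_{1:T}$. Jensen's inequality and the argument for Lemma 2(i) give
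$$
P(B_t=J_t)\ge E\sum_iP(J_t=i|S_{1:t})^2\ge\frac12E\min\Big\{1,\frac{R^\circ(Z)}{N-1}\Big\}.
$$

Put $\Lambda_t=\widehat R_t(Z)/R^\circ(Z)$. Then $E(1/\Lambda_t)\le1$, and $E\log\Lambda_t$ is the mutual information of $Z$ and $x_{t+1}$ given $S_{1:t-1}$. This is at most the posterior mutual information of $x_t$ and $x_{t+1}$, because $x_{t+1}$ depends on $(S_{1:t-1},Z)$ only through the state in $Z$. Thus $T^{-1}\sum_tE\log^+\Lambda_t\le\mathcal I+1$.

With $r=e^{2(\mathcal I+1)/\varepsilon}$, Markov's inequality gives $T^{-1}\sum_tP(\Lambda_t>r)\le\varepsilon/2$. Since $\varepsilon_t\le P(\Lambda_t>r)+2rP(B_t=J_t)$,
$$
\frac1T\sum_tP(B_t=J_t)\ge\frac\varepsilon{4r}.
$$

Implement each move with a coin that forces it to stay put with probability $\eta$. Both branches preserve $\widehat p_t$, so the two coins used at time $t$ are independent of $(J_t,B_t)$. Hence $P(x_t'=x_t)\ge\eta^2P(B_t=J_t)$.

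For each $t$, partition the state space into finitely many cells of posterior probability at most $\delta$. Give $\varphi_t$ a random sign on each cell, independently over cells and times. Averaged over the signs,
$$
\mathrm{Cov}\{F(x),F(x')\}\ge\sum_t\{P(x_t'=x_t)-\delta\}.
$$
Some choice of signs attains this bound. Take $\delta=\eta^2\varepsilon/(8r)$, and recall that the other autocovariances are nonnegative. ∎

### Proof of Theorem 4

Let $G$ be the operator of the ideal $\theta$-chain, and put $\chi=\sum_{k\ge0}G^k\varphi$. Interpolation gives $\|G^k\varphi\|_{2p}\le2(1-\beta)^{k/p}\|\varphi\|_{2p}$. Hence $\|\chi\|_{2p}\le2p\|\varphi\|_{2p}/\beta$.

Put $F=E(\chi|x)$ and $\psi=E(\varphi|x)$, and let a subscript $\theta$ denote conditioning on $\theta$. Since $\varphi=\chi-E(F|\theta)$, we have $\langle\psi,v\rangle=E\,\mathrm{Cov}_\theta(F,v)$ for every $v(x)\in L^2$.

The $x$-chain has a positive semidefinite operator $\bar P$, with Dirichlet form $E\,\mathcal E_\theta$. The lag $k$ autocovariance of $\varphi$ is $\langle\psi,\bar P^{k-1}\psi\rangle$. By (A.1),
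$$
\sigma_N^2(\varphi)=\|\varphi\|_2^2+2\sup_vE\{2\,\mathrm{Cov}_\theta(F,v)-\mathcal E_\theta(v)\}. \tag{A.6}
$$
Taking $v=F$ shows that the supremum is at least $E\,\mathrm{Var}_\theta F$. Moving the supremum inside the expectation shows that it is at most $E\{\mathrm{Var}_\theta F+\mathrm{Ex}_\theta(F)/2\}$. For the ideal scheme the two bounds coincide. Therefore
$$
0\le\sigma_N^2(\varphi)-\sigma_\infty^2(\varphi)\le E\,\mathrm{Ex}_\theta(F).
$$
By the Cauchy–Schwarz inequality,
$$
|F(x)-F(x^*)|\le H_t\big\{E(\chi^2|x)^{1/2}+E(\chi^2|x^*)^{1/2}\big\}.
$$
Thus $[DF]_p\le2[H]_{2p}\|\chi\|_{2p}$. Apply Theorem 2 for each $\theta$, and then Hölder's inequality over $\theta$. ∎

### Proof of Lemma 3

The step in (i) is a two-block Gibbs kernel. It is positive semidefinite, and its Dirichlet form is $\sum_a\widehat p_t(a)\mathrm{Var}_{\widehat p_t(\cdot|a)}(v)$.

For (ii), let $k$ be the increment density. Both $k(x-x')$ and $\min\{\widehat p_t(x),\widehat p_t(x')\}$ are positive semidefinite kernels, and hence so is their product. Rejections add a nonnegative diagonal term. The Dirichlet form
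$$
\frac12\iint k(x-x')\min\{\widehat p_t(x),\widehat p_t(x')\}\{v(x)-v(x')\}^2\,dx\,dx'
$$
is concave in the target density, as in Madras and Piccioni (1999). This gives Assumption 1(b).

In both cases, iterating a positive semidefinite kernel can only increase its Dirichlet form. ∎

### Proof of Lemma 4

Conditioning on $x_{t+1}$ replaces $Q$ by a principal submatrix and adds a linear term, so the hypotheses are preserved. Rescale the states so that $Q_d=I$. Let $x_o,x_e$ be the odd and even states, and let $Q_{oe}$ be the block joining them. The nonzero eigenvalues of $Q-I$ are plus and minus the singular values of $Q_{oe}$, so $\|Q_{oe}\|\le\rho$.

For bounded $\psi(x_e)$ put $F=E(\psi|x_o)$. Then $\nabla F=-Q_{oe}\mathrm{Cov}(x_e,\psi|x_o)$. The Brascamp–Lieb inequality gives $\mathrm{Cov}(x_e|x_o)\preceq I$, so $|\nabla F|^2\le\rho^2\mathrm{Var}(\psi|x_o)$.

Since $(Q^{-1})_{oo}\preceq(1-\rho^2)^{-1}I$, a second application gives
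$$
(1-\rho^2)\mathrm{Var}F\le\rho^2(\mathrm{Var}\,\psi-\mathrm{Var}F).
$$
That is, $\mathrm{Var}F\le\rho^2\,\mathrm{Var}\,\psi$. ∎

### Proof of Theorem 5

Constants $c,C$ do not depend on $T$, $N$, $\mu$ or the particular data set. When $\mu$ is fixed we subtract it from the states and replace $y_t$ by $y_te^{-\mu/2}$. This changes each $\log y_t^2$ by a bounded amount.

*Part 1: posterior moments.* The posterior is proportional to $e^{-U}$, where
$$
U=\tfrac12x^\top Qx+\sum_tV_t(x_t),\qquad V_t(x)=\tfrac12(x+y_t^2e^{-x}).
$$
The matrix $\Sigma=Q^{-1}$ has entries $\varsigma^2\phi^{|s-t|}$, with $\varsigma^2=\tau^2/(1-\phi^2)$. The entries of $Q\mathbf1$ lie in $[c,C]$.

Put $m_t=Ex_t$, $\lambda_t=EV_t''(x_t)$ and $L_t=\log^+y_t^2$. The Brascamp–Lieb inequality, applied to exponential tilts of the posterior, gives
$$
Ee^{z(x_t-m_t)}\le e^{z^2\varsigma^2/2},\qquad z\in\mathbb R. \tag{A.7}
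$$
The same bound holds for the full conditionals.

The identity $E\nabla U=0$ gives $m=\Sigma(\lambda-\mathbf1/2)$, so $m_t\ge\varsigma^2\lambda_t-C$. By (A.7), $\lambda_t\le Ce^{L_t-m_t}$. So either $\lambda_t\le1$ or $m_t\le L_t+C$. It follows that
$$
0\le\varsigma^2\lambda_t\le L_t+C,\qquad |m_t|\le C+\bar L_t,\qquad \bar L_t:=\sum_s\phi^{|t-s|}L_s. \tag{A.8}
$$
Applied to a shortened series, these bounds also control the filter. Under the data condition, $\sum_t\bar L_t\le CT$.

Integration by parts and the Cauchy–Schwarz inequality give $\mathrm{Var}(a^\top x)\ge|a|^4/E(a^\top\nabla^2U\,a)$. Together with the Brascamp–Lieb inequality, this yields
$$
cT\le\mathrm{Var}\sum_tx_t\le CT,\qquad \mathrm{Var}\,x_t\ge c/(1+L_t). \tag{A.9}
$$

*Part 2: the random walk step.* Write the full conditional of $x_t$ as $p\propto e^{-U_t}$, with mode $x^\circ$. The function $U_t''$ is decreasing and at least $\varsigma^{-2}$. The mode satisfies
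$$
\tfrac12y_t^2e^{-x^\circ}=\tfrac12+Q_{tt}x^\circ+\sum_{s=t\pm1}Q_{ts}x_s,
$$
with absent neighbours omitted. Either the left side is at most $1/2$, or $x^\circ\le L_t$. Therefore
$$
l^{-2}:=U_t''(x^\circ)\le C(1+L_t+|x_{t-1}|+|x_{t+1}|).
$$
Also $p\ge p(x^\circ)/2$ on $[x^\circ,x^\circ+l]$.

We show that the spectral gap is at least $cl$. Translate and rescale so that $x^\circ=0$ and $\varsigma=1$; then $l\le1$. Put $I_0=[0,l]$ and $I_j=[j-1,j]$ for $j\ge1$. For $v\in L^2(p)$, let $v_j$ be its Lebesgue average on $I_j$, and put
$$
\mathcal D_j=\frac2l\int_{I_j}\int_{I_{j-1}}\min\{p(x),p(z)\}\{v(x)-v(z)\}^2\,dz\,dx .
$$
On this domain $|x-z|\le2$, so $\sum_j\mathcal D_j\le C\mathcal E(v)/l$. The minimum is at least $p(x)/2$, so Jensen's inequality gives
$$
p(j)(v_j-v_{j-1})^2\le\int_{I_j}(v-v_{j-1})^2p\le\mathcal D_j .
$$
For $j<k$, strong convexity gives $\int_{I_k}p\le p(j)e^{-(k-1-j)^2/2}$. Hence
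$$
\Big\{\int_{I_k}(v-v_0)^2p\Big\}^{1/2}\le\sqrt{\mathcal D_k}+\sum_{1\le j<k}e^{-(k-1-j)^2/4}\sqrt{\mathcal D_j}.
$$
By Young's inequality, $\int_0^\infty(v-v_0)^2p\le C\mathcal E(v)/l$. The negative half-line is treated in the same way, with the same $I_0$.

Thus $\alpha_t\ge cl$. By (A.7) and (A.8), $[1/\alpha]_2\le C$.

*Part 3: the weights.* Fix $a>1$. All but a fraction $C/a$ of the times satisfy $\bar L_t\le a$. At such a time, $y_t$ is bounded in terms of $a$. By (A.7) and (A.8) there is a compact interval, depending only on $a$, that contains $x_{t-1},x_t,x_{t+1}$ with posterior probability at least $1-1/a$, and that has mass at least $1/2$ under $p(x_{t-1}|y_{1:t-1})$.

On this event, continuity and positivity bound the numerator of the last expression in (2.2) above, and its denominator below. So $R_t\le r(a)$, and Lemma 2(ii) gives
$$
\varepsilon\le C/a+r(a)/(N-1).
$$
Hence $\varepsilon\to0$ as $N\to\infty$, uniformly in $T$, $\mu$ and the data.

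For $F=\sum_tx_t$, the conditional form of (A.7) gives $[DF]_8\le C$. Lemmas 3 and 4 allow us to apply Theorem 2 with $p=8$ and $b=2$. With (A.9), this gives $\mathrm{IF}(\bar x)\le1+C\varepsilon^{1/4}$.

*Part 4: the parameter.* In the original coordinates, $\pi(\mu|x)$ is a truncated Gaussian with precision $\mathbf1^\top Q\mathbf1\ge cT$ and natural parameter $\mathbf1^\top Qx$. The derivative of its root density in the natural parameter has $L^2$ norm equal to half the standard deviation. Hence $H_t\le CT^{-1/2}|x_t-x_t^*|$, and $T[H]_{16}^2\le C$.

Let $\Omega=\mathrm{diag}\{V_t''(x_t)\}$. Differentiation and the Brascamp–Lieb inequality give
$$
\begin{aligned}
-\partial_\mu^2\log p(y|\mu)&=E_\mu\mathbf1^\top\Omega\mathbf1-\mathrm{Var}_\mu\sum_tV_t'\\
&\ge E_\mu\mathbf1^\top\{\Omega-\Omega(Q+\Omega)^{-1}\Omega\}\mathbf1\\
&=E_\mu\mathbf1^\top(\Omega^{-1}+\Sigma)^{-1}\mathbf1\ \ge\ \sum_tE_\mu\frac1{\Omega_{tt}^{-1}+C}.
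\end{aligned}
$$
This is at least $cT$, because $\sum_tE_\mu|\log\Omega_{tt}|\le CT$. So the posterior of $\mu$ is log-concave, with Poincaré constant at most $C/T$.

For bounded $\psi(x)$,
$$
\{\partial_\mu E_\mu\psi\}^2=\mathrm{Cov}_\mu(\psi,\mathbf1^\top Qx)^2\le CT\,\mathrm{Var}_\mu\psi .
$$
Thus $\mathrm{Var}(E_\mu\psi)\le C\,E\,\mathrm{Var}_\mu\psi$, and the squared maximal correlation of $\mu$ and $x$ is at most $C/(1+C)$. It follows that $\beta\ge c$ and $\mathrm{IF}_\infty(\mu)\le C$.

Log-concavity gives $\|\mu-E\mu\|_{16}\le C\|\mu-E\mu\|_2$. Theorem 4 with $p=8$ and $b=2$ completes the proof of (i).

*Part 5: backward simulation.* Let $t\ge2$ be the first time at which the original data satisfy $y_t^2>T^{1/\nu}$. Each time qualifies with probability of order $T^{-1/2}$, so $t\le T$ with probability tending to one. Put $L=L_t$, so that $L\ge c\log T$.

Given $t$, the other $|y_j|$ are stochastically no larger than unconditioned ones. A union bound shows that, with probability tending to one,
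$$
L_j\le\sqrt L+|j-t|\quad\text{for all }j\ne t.
$$
We work on this event and on the event that the data condition in (i) holds.

Jensen's inequality gives $\lambda_t\ge\frac12e^{L-m_t}$, so $m_t\ge L-C\log L$ by (A.8). In $m=\Sigma(\lambda-\mathbf1/2)$, the terms other than $\lambda_t$ contribute $O(\sqrt L+|j-t|)$ to $m_j$. Hence $\varsigma^2\lambda_t=L+O(\sqrt L)$, and
$$
m_j=\phi^{|j-t|}L+O(\sqrt L+|j-t|). \tag{A.10}
$$

Consider a free particle at time $j$ whose parent has state $X$, taking $X=0$ if $j=1$. Under either importance density, its negative log density has curvature at least $\varsigma^{-2}$, and its mode is at most $\phi X^++L_j$. It exceeds this value by more than $z$ with probability at most $e^{-z^2/(2\varsigma^2)}$.

Fix $\eta>0$. Outside an event of probability at most $CNe^{-\eta^2L^2/(2\varsigma^2)}$, the following hold for every $j<t$:

- $x_j\le m_j+\eta L+(t-j)$;
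- every free particle at time $j$ is at most $\phi X^++L_j+\eta L+(t-j)$.

Put $s=t-1$. Trace a free particle at time $s$ back to its most recent inserted ancestor, or to time $1$. By (A.10), its state is at most
$$
\sup_{k\ge1}\phi^k\phi^{k+1}L+C(\eta L+\sqrt L)=\phi^3L+C(\eta L+\sqrt L).
$$
On the other hand, $x'\sim\pi$. So $x_s'\ge\phi L-\eta L-C\sqrt L$, except with probability $e^{-\eta^2L^2/(2\varsigma^2)}$.

For small $\eta$ and large $L$ these two ranges are disjoint. If $x_s'\ne x_s$, then $x_s'$ is the state of a free particle. Hence $P(x_s'\ne x_s)\le CNe^{-cL^2}$. By (A.7) and the Cauchy–Schwarz inequality, uniformly in $\mu$,
$$
\mathcal E_\mu(x_s)=\tfrac12E(x_s'-x_s)^2\le C\sqrt N\,e^{-cL^2/2}. \tag{A.11}
$$

The mixed partial derivatives of $U$ are nonpositive. By the FKG inequality (Karlin and Rinott, 1980), all covariances between states are therefore nonnegative given $\mu$. So (A.9) gives $\mathrm{Cov}_\mu(\sum_jx_j,x_s)\ge c/L$. Taking $v$ proportional to $x_s$ in (A.1),
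$$
\mathrm{IF}(\bar x)\ge\frac{c}{TL^2\,\mathcal E_\mu(x_s)}.
$$

In the original coordinates, likewise, $\partial_\mu E_\mu x_s=\mathrm{Cov}_\mu(x_s,\mathbf1^\top Qx)\ge c/L$. Thus $\mathrm{Cov}(\mu,x_s)\ge(c/L)\mathrm{Var}\,\mu$. The log posterior of $\mu$ has derivative $\sum_j(\lambda_j-1/2)=O(T)$. Its density is therefore $O(T)$, and $\mathrm{Var}\,\mu\ge c/T^2$. By (A.6),
$$
\mathrm{IF}_N(\mu)\ge\frac{c}{T^2L^2\,E\,\mathcal E_\mu(x_s)}.
$$
Substituting (A.11), and using $L\ge c\log T$, proves (ii). ∎
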